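# Worst-Case Strength of Return-to-Facility Constraints for Location-Arc Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-index formulations for location-arc routing record how often each edge is traversed, but not by which route. Fernández, Laporte and Rodríguez-Pereira introduced return-to-facility constraints so that such solutions would split into routes that each visit one open facility. We determine, up to a constant factor, how far these constraints fall short. Consider an integer solution with $p\ge2$ open facilities that satisfies the parity and connectivity conditions, and the return-to-facility constraints on all vertex sets containing no open facility. Keep its traversals of the edges incident with the open facilities, and add traversals elsewhere until consistent routes exist. This can multiply the routing cost by $\Omega(\log p)$, even with unit costs and a series-parallel street network. Conversely, a factor $O(\log p)$ suffices on every graph. The upper bound follows from a new flow-cut theorem. In a graph with integer capacities, the cut condition for $p$ $T$-joins, or for $p$ Steiner trees, guarantees a fractional packing with congestion $O(\log p)$, whatever the number of terminals.

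**Key words:** Arc routing; location; worst-case analysis; $T$-joins; flow-cut gap.

## 1 Introduction

In a Location-Arc Routing Problem (LARP), facilities must be opened and closed routes must be designed from them so as to traverse a given set of edges. Fernández, Laporte and Rodríguez-Pereira [9] solved several such problems exactly. Their fastest formulation aggregates all routes into at most two binary variables per edge. Since parity and connectivity do not prevent a route from running between two open facilities, they added the *return-to-facility constraints* (RtFCs), which extend their inequalities for the multi-depot rural postman problem [8].

At integer points, the RtFCs turn out to be a cut condition for packing $T$-joins, with one terminal set per facility. When each facility has two terminals, this is the cut condition for multicommodity flows. Its gap is $O(\log p)$ by Linial, London and Rabinovich [18] and Aumann and Rabani [2], and the expanders of Leighton and Rao [17] attain this order. On series-parallel graphs the gap is two [4, 16].

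A facility may, however, have any number of terminals. The best upper bounds known to us for this case are the trivial factor $p$ and the factor $O(\log t)$ that follows from tree embeddings [5, 7], where $t$ is the total number of terminals. The known bounds for Steiner trees are of the same kind (see [15, Section 3.2.1]). Since $t$ is not bounded in terms of $p$, these results leave the worst case anywhere between $\log p$ and $p$.

Our aim is to close this gap (see Table 1). In the spirit of Goemans [10], we measure a family of constraints by its worst-case loss, which here is the cost of turning an aggregated solution into routes.

Table 1: Worst ratio of the total cost of $p$ cheapest joins to the cost of the multigraph, under the cut condition

| Terminal sets | Graphs | Lower bound | Upper bound |
|---|---|---|---|
| Pairs | All | $\Omega(\log p)$ [17] | $O(\log p)$ [2, 18] |
| Pairs | Series-parallel | 2 [16] | 2 [4] |
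| Arbitrary, earlier work | All | $\Omega(\log p)$ [17] | $O(\min\{p,\log t\})$ [5, 7] |
| Arbitrary, this paper | Series-parallel, or all | $\frac12(1+\lfloor\log p\rfloor)$ | $O(\log p)$ |

Our contributions are the following:

- We show that the RtFCs do not guarantee consistent routes once three facilities are open.
- We construct integer solutions on series-parallel street networks that satisfy all RtFCs, but whose cost must grow by a factor $\Omega(\log p)$ to yield routes with the same traversals at the facilities.
- We prove that no example is worse by more than a constant factor, provided that the RtFCs are imposed on all vertex sets containing no open facility. This is our main result.
- For integer capacities, we obtain an $O(\log p)$ flow-cut gap for any $p$ proper cut requirements, which include $T$-joins, Steiner trees and Steiner forests.

Section 2 defines the quantity under study. The lower bound is given in Section 3 and the upper bound in Section 4. Conclusions follow in Section 5, and Appendix A contains the two longer proofs.

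## 2 Return-to-facility constraints

Let $G=(V,E)$ be an undirected graph with costs $c\ge0$ and required edges $R\subseteq E$. Let $D\subset V$ be a set of $p$ open facilities. Closed sites are treated as ordinary vertices. Edges incident with $D$ are *access edges*, and the others are *street edges*. We write $\delta(S)$ for the cut of $S$, $E[S]$ for the edges inside $S$, and $f(A)=\sum_{e\in A}f_e$. A *$T$-join* is an edge set whose odd-degree vertices are exactly those of $T$. Logarithms are binary, and $O(\cdot)$ hides absolute constants only.

A *point* is a pair of binary vectors $y\le x$, where edge $e$ is traversed $x_e+y_e$ times. Take $S\subseteq V\setminus D$ and $D'\subseteq D$ with $|D'|\ge2$. Let $H=\bigcup_{d\in D'}H_d$, where each $H_d\subseteq\delta(S)\cap\delta(d)$ has odd size. With all facilities of $D$ open, the corresponding RtFC of [9] reads

$$(x-y)\big(\delta(S)\setminus(H\cup\delta(D\setminus D'))\big)+y(H)\ \ge\ x(H)-|H|+|D'|. \tag{1}$$

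In [9] the set $S$ also avoids closed sites. Our upper bound needs (1) for every $S$ avoiding the open ones. Our examples have no closed sites, so they hold under either reading.

**Definition 2.1**

- A point is *admissible* if it satisfies (1), $x_e=1$ on $R$, and the multigraph of its traversals has these properties: all degrees are even, no facility is isolated, no edge joins two facilities, and every component with an edge contains a facility.
- A *route system* consists of one closed walk for each $d\in D$, visiting $d$ and no other facility.
- A *completion* of a point is a route system that traverses each access edge $e$ exactly $x_e+y_e$ times and each street edge $e$ at least $x_e+y_e$ times. The point is *consistent* if it has a completion with equality on all edges.
- $\gamma(p)$ is the smallest number such that every admissible point with at most $p$ facilities has a completion of cost at most $\gamma(p)\,c\cdot(x+y)$.

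Several routes from one facility can be concatenated, so one walk per facility is no restriction. If the RtFCs guaranteed consistency, we would have $\gamma(p)=1$.

### 2.1 Relation to joins

Put $w=x-y$. Let $G_w$ be the graph on $V\setminus D$ formed by the street edges with $w_e=1$. Let $T_d$ be the set of vertices joined to $d$ by an odd number of edges with $w_e=1$.

**Proposition 2.2** *A point that meets the other conditions for admissibility satisfies (1) if and only if*

$$\big|\{d\in D:\ |S\cap T_d|\text{ is odd}\}\big|\ \le\ |\delta_{G_w}(S)|\qquad S\subseteq V\setminus D. \tag{2}$$

**Proof:** Let $O_d$ be the set of edges between $S$ and $d$ with $w_e=1$. Its size has the parity of $|S\cap T_d|$. Inequality (1) can be rewritten as

$$|\delta_{G_w}(S)|+\sum_{d\in D'}|H_d\,\triangle\, O_d|\ \ge\ |D'|.$$

The term of $d$ is at least one when $|O_d|$ is even, so (2) implies (1). Conversely, let $D'$ consist of the facilities with $|O_d|$ odd, and take $H_d=O_d$. This gives (2) if $|D'|\ge2$. If $|D'|=1$, then $|\delta_{G_w}(S)|$ is odd because $w(\delta(S))$ is even, and (2) holds again. ■

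**Proposition 2.3** *Let $(x,y)$ be admissible.*

a) *In every completion, the street edges of the walk of $d$ contain a $T_d$-join.*

b) *If $J_d$ is a $T_d$-join of $G_w$ for each $d\in D$, then some completion costs at most $2c\cdot(x+y)+\sum_d c(J_d)$.*

**Proof:** For a), take the street edges that the walk traverses an odd number of times.

For b), we may assume that each $J_d$ is minimal, so that each of its components meets $T_d$. Assign to $d$ its access traversals and $J_d$. Each component of the graph of street edges with $x_e=1$ is joined to some facility by a traversed edge. Assign two copies of the component to one such facility. Every facility now has a connected multigraph with even degrees, and we take an Euler tour of it. ■

**Remark 2.1** Let the streets form a cycle $v_1v_2v_3v_4$ of required edges. Join three facilities to $\{v_1,v_3\}$, to $\{v_2,v_4\}$, and to all four vertices. Use unit costs and set $x=1$, $y=0$. At most two of the sets $T_d$ meet a given $S$ oddly, so (2) holds and the point is admissible. Each join needs two street edges and only four are available, so the point is not consistent.

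This contradicts the claim, in the proof of Proposition 3.8 of [9], that every inconsistent integer point violates an RtFC. Such points do not lower the optimal value, because one can close all but one facility in each component. Our results concern the routes for the facilities that a solution declares open.

**Remark 2.2** The constraints with $|D'|=2$ alone leave a factor of order $p$. For even $p$, join every facility to two antipodal vertices of a street cycle of length $2L$, with unit costs, $x=1$ and $y=0$. These constraints hold and the point costs $2L+2p$, whereas every completion costs at least $pL$.

## 3 A lower bound on series-parallel networks

We use the diamond graphs, which also give lower bounds for online Steiner trees [13] and for tree embeddings [12]. The idea is that a facility contributes at most one to (2), however many of its terminal pairs a cut separates. A similar parity effect drives the logarithmic lower bound of Antonelli et al. [1] for the lamplighter metric over the grid.

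**Proposition 3.1** *For every $k\ge1$ there is an admissible point with $p=2^k$ facilities, on a series-parallel street network, with the following property. It traverses each of the $4^k$ street edges once, whereas every completion has at least $\frac{k+1}{2}4^k$ street traversals. The cost ratio is at least $(k+4)/5$ with unit costs, and at least $(k+1)/2$ with unit street costs and free access edges.*

**Proof:** Let $G_0$ be an edge, whose ends are its *poles*. To obtain $G_j$, replace each edge of a cycle $s\,a\,t\,b$ by a copy of $G_{j-1}$. The poles of $G_j$ are $s,t$, and its *midpoints* are $a,b$. By induction, the poles are at distance $2^j$ and are joined by $2^j$ edge-disjoint paths. The midpoints are also joined by $2^j$ edge-disjoint paths, half of them through each pole.

The street network is $G_k$, with all edges required. For $1\le j\le k$ it consists of $4^{k-j}$ copies of $G_j$, which meet only at poles. Let $U_j$ be the set of their midpoints. Create $n_j$ facilities, each joined to all of $U_j$, where $n_1=2$ and $n_j=2^{j-1}$ for $j\ge2$. Thus $n_1+\dots+n_j=2^j$. Set $x=1$ and $y=0$. The degrees in $G_k$, the numbers $n_j$ and the sizes $|U_j|$ are all even.

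To verify (2), let $j$ be the largest index with $|S\cap U_j|$ odd, if there is one. Then $S$ separates the two midpoints of some copy of $G_j$. Its cut therefore has at least $2^j$ street edges, while the left-hand side of (2) is at most $n_1+\dots+n_j=2^j$. Hence the point is admissible.

A path between two vertices of $U_j$ needs $2^{j-1}$ edges at each end to reach a pole. A $U_j$-join contains $4^{k-j}$ edge-disjoint paths pairing up $U_j$, so it has at least $4^k2^{-j}$ edges. By Proposition 2.3 a), the number of street traversals of a completion is at least

$$\sum_{j=1}^k n_j4^k2^{-j}=\frac{k+1}{2}\,4^k.$$

The number of access edges is $\sum_j 2n_j4^{k-j}<\frac32 4^k$. With unit costs the ratio is therefore at least $\big(\frac{k+1}2+\frac32\big)/\frac52=(k+4)/5$. ■

## 4 A matching upper bound

In Sections 4.1–4.3 and Appendix A, $G=(V,E)$ is an arbitrary loopless multigraph. Integer capacities are represented by parallel edges.

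A *demand* declares each subset of $V$ either *active* or *inactive*, in such a way that $V$ is inactive and the inactive sets are closed under complements and disjoint unions. These are the proper functions of Goemans and Williamson [11]. An edge set $J$ *meets* the demand if all components of $(V,J)$ are inactive.

For example, if $|T|$ is even and the active sets are those with $|S\cap T|$ odd, then $J$ meets the demand exactly when it contains a $T$-join. If the active sets are those that split a terminal set, then $J$ must contain a Steiner tree.

We say that $p$ demands satisfy the *cut condition* if every $S\subseteq V$ is active for at most $|\delta(S)|$ of them.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $p$ demands satisfy the cut condition in a multigraph with edge lengths $\ell\ge0$, and let $\tau_i$ be the minimum length of an edge set meeting demand $i$. Then*

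$$\sum_{i=1}^p\tau_i\ \le\ C\log(2p)\,\ell(E).$$

The proof has three steps. We first reduce to graphs that satisfy an isoperimetric inequality. In such a graph we *buy* a $1/p$ fraction of the edges, for use by all demands, and cover the rest by nearly shortest paths, of which only polynomially many in $p$ are locally relevant at a time. Finally, we route along these paths.

Demands pass naturally to quotients and subdivisions. After vertices are identified and loops deleted, a set is active if its preimage is active. After edges are subdivided, a set is active if its trace on the original vertices is active. Both operations preserve the cut condition.

The components of $G$ are inactive and can be treated separately. By continuity and scaling, we may take the lengths to be positive integers, and then subdivide. We thus assume that *$G$ is connected and all lengths are one*.

Let $\operatorname{vol}(S)$ be the sum of the degrees in $S$, and let $\operatorname{diam}(S)$ be its diameter for the distance of $G$. For real $r\ge0$, put $B(v,r)=\{u:\operatorname{dist}(u,v)<r\}$.

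### 4.1 Reduction to taut graphs

We call $G$ *taut* if it has a root $o$ such that

$$\operatorname{vol}(S)\le 8(\operatorname{diam}(S)+1)\,|\delta(S)|\qquad \emptyset\ne S\subseteq V\setminus\{o\}. \tag{3}$$

**Proposition 4.2** *Suppose that $\sum_i\tau_i\le\alpha|E|$ whenever $p$ demands satisfy the cut condition in a taut graph. Then $\sum_i\tau_i\le3\alpha|E|$ whenever they satisfy it in a connected graph.*

**Proof:** We use induction on $|E|$, the case $E=\emptyset$ being trivial. Choose an inclusion-minimal nonempty set $X$ with

$$|E[X]|>2\operatorname{diam}(X)\,|\delta(X)|.$$

Such a set exists because $V$ qualifies. Put $\Delta=\operatorname{diam}(X)\ge1$, choose $o\in X$, and define two graphs:

- $G'$ is obtained by identifying $V\setminus X$ with $o$, and subdividing each surviving edge of $\delta(X)$ into a *leg* of length $\Delta$.
- $G''$ is obtained by identifying $X$ to one vertex, and subdividing each edge of $\delta(X)$ into a path of length $\Delta+1$.

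They have at most $\frac32|E[X]|$ and $|E|-\frac12|E[X]|$ edges, respectively.

*Solutions can be combined.* Fix a demand, and take minimum solutions $J'$ in $G'$ and $J''$ in $G''$. They use each subdivided edge entirely or not at all. Replace a leg of $J'$ starting at $a\in X$ by a shortest $a$–$o$ path of $G$. Replace a subdivided edge $ab$ of $J''$, with $a\in X$, by $ab$ and a shortest $a$–$o$ path. This gives $J\subseteq E$ with $|J|\le|J'|+|J''|$.

Let $Q$ be a component of $(V,J)$ that avoids $o$. It touches no replaced edge. Hence $Q\cap X$ is a union of components of $J'$, and $Q\setminus X$ is a union of components of $J''$. Thus $Q$ is inactive. The component of $o$ is then inactive by complementation, so $J$ meets the demand.

*The graph $G'$ is taut.* Let $S$ be a nonempty vertex set of $G'$ avoiding $o$, with diameter $h$ and cut size $b$ in $G'$. Put $Y=S\cap X$, a proper subset of $X$. We have $|\delta_G(Y)|\le b$, and distances between vertices of $X$ are no shorter in $G'$ than in $G$. Minimality of $X$ gives $|E[Y]|\le2hb$.

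The other edges inside $S$ lie on maximal subpaths of legs. Each such subpath is followed, toward $o$, by its own cut edge, so there are at most $b$ of them. Each has length at most $2h+1$, since its interior vertices have degree two. Therefore $\operatorname{vol}(S)\le2(4h+1)b+b\le8(h+1)b$.

The hypothesis for $G'$ and induction for $G''$ now give

$$\sum_i\tau_i\le\tfrac32\alpha|E[X]|+3\alpha\big(|E|-\tfrac12|E[X]|\big)=3\alpha|E|.\qquad ■$$

### 4.2 Walks and tracks

Let $F\subseteq E$ be a set of bought edges. The *$F$-length* of a walk is its number of steps outside $F$. Suppose that a walk $W_v$ from $o$ to $v$ is given for every $v\in V$. Let $\operatorname{div}(u,v)$ be the total $F$-length of the parts of $W_u$ and $W_v$ that follow their longest common prefix.

**Proposition 4.3** *Under the cut condition, $\sum_i\tau_i\le p|F|+\sum_{uv\in E}\operatorname{div}(u,v)$.*

**Proof:** The prefixes of the walks form a rooted tree. Place each $v$ at the node $W_v$, and let $S_\omega$ be the set of vertices placed at or below node $\omega$. Let $J_i$ consist of $F$ and of the last edge of each nontrivial prefix $\omega$ for which $S_\omega$ is active for demand $i$.

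Cut the tree above every $\omega$ with $S_\omega$ inactive. The vertices placed in one piece are connected by $J_i$. They form an inactive set, since this set is obtained from an inactive set by removing disjoint inactive subsets. Hence $J_i$ meets demand $i$.

A prefix $\omega$ is used for at most $|\delta(S_\omega)|$ demands. The sum of $|\delta(S_\omega)|$ over the prefixes whose last edge is outside $F$ equals $\sum_{uv\in E}\operatorname{div}(u,v)$. ■

Fix $K=10240$ and $\varepsilon=1/100$. A *track* is one of the following:

- a *path track*, which is a path $a_0,\dots,a_m$, with $m\ge0$, such that $|i-j|\le K\operatorname{dist}(a_i,a_j)$ for all $i,j$;
- a *bought track*, which is a nonempty vertex set contained in one component of $(V,F)$.

For a family $\mathcal A$ of tracks, $V(\mathcal A)$ denotes the set of their vertices. The next two propositions are proved in Appendix A.

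**Proposition 4.4** *Let $\mathcal A_1,\dots,\mathcal A_{2g}$ be families of tracks. Put $Z_0=\{o\}$, $Z_k=Z_{k-1}\cup V(\mathcal A_k)$ and $\rho_k=\operatorname{dist}(\cdot,Z_k)$. Suppose that $Z_{2g}=V$ and that, for some $N\ge1$:*

i) *each $v\notin Z_{k-1}$ is within distance $\varepsilon\rho_{k-1}(v)$ of at most $N$ tracks of $\mathcal A_k$;*

ii) *$\rho_{k+2}\le\varepsilon^2\rho_k/4$ for every even $k<2g$.*

*Then there are walks with*

$$\sum_{uv\in E}\operatorname{div}(u,v)=O(\log 2N)\sum_{k=0}^{2g-1}\operatorname{vol}(V\setminus Z_k).$$

This adapts the random orders and radii of [3, 7]. Its closest predecessor is the theorem of Sidiropoulos [19] that a union of $N$ shortest paths with a common end embeds into random trees with distortion $O(\log N)$.

**Proposition 4.5** *Let $G$ be taut with root $o$, let $o\in Z\subsetneq V$, and let $P\ge10^{11}$. There are an edge set $F$ with $|F|\le294\operatorname{vol}(V\setminus Z)/P$, a family $\mathcal A$ of tracks bought by $F$, and a family $\mathcal B$ of path tracks, with the following properties. Put $Z'=Z\cup V(\mathcal A)$ and $Z''=Z'\cup V(\mathcal B)$, and let $\rho,\rho',\rho''$ be the distances to $Z,Z',Z''$.*

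a) *Each $v\notin Z$ is within distance $\varepsilon\rho(v)$ of at most two tracks of $\mathcal A$.*

b) *Each $v\notin Z'$ is within distance $\varepsilon\rho'(v)$ of at most $P^8$ tracks of $\mathcal B$.*

c) *$\rho''\le\varepsilon^2\rho/4$.*

d) *$\operatorname{vol}(V\setminus Z'')\le(1-\frac1{10241})\operatorname{vol}(V\setminus Z)$.*

The bound on $F$ uses moats, as in [11]. Covering a fixed fraction of a space by bi-Lipschitz pieces is an idea from geometric measure theory (see [14]).

### 4.3 The flow-cut theorem

**Proof of Theorem 4.1:** By Proposition 4.2 we may assume that $G$ is taut. Put $P=10^{11}p$. Start with $Z=\{o\}$ and apply Proposition 4.5 repeatedly, replacing $Z$ by $Z''$, until $Z=V$. Let $F$ be the union of the bought sets, and list the families of tracks in the order of their construction.

By d), the uncovered volume decreases geometrically, so its sum over all rounds is $O(|E|)$. Hence $p|F|=O(|E|)$. By a)–c), Proposition 4.4 applies with $N=P^8$, and gives $\sum_{uv\in E}\operatorname{div}(u,v)=O(\log 2p)|E|$. Proposition 4.3 completes the proof. ■

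Since Theorem 4.1 holds for all lengths, the minimax theorem turns it into a packing statement.

**Corollary 4.6** *If $p$ demands satisfy the cut condition in a multigraph, then there are random edge sets $J_i$, each always meeting demand $i$, such that $\sum_i\Pr[e\in J_i]\le C\log(2p)$ for every edge $e$.*

### 4.4 Consequences for the two-index formulation

**Theorem 4.7** *For every $p\ge2$,*

$$\tfrac12\big(1+\lfloor\log p\rfloor\big)\ \le\ \gamma(p)\ \le\ 2+C\log(2p).$$

*A completion within the upper bound can be found in polynomial time.*

**Proof:** The lower bound is Proposition 3.1. For an admissible point, Proposition 2.2 shows that the sets $T_d$ satisfy the cut condition in $G_w$. Compute a cheapest $T_d$-join of $G_w$ for each $d$, which takes polynomial time [6]. By Theorem 4.1 their total cost is at most $C\log(2p)\,c\cdot(x+y)$. Now apply Proposition 2.3 b). ■

This also limits the gain from further inequalities, as long as they are valid for all route systems and do not rely on optimality conditions.

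**Corollary 4.8** *Let $(x,y)$ be admissible and let $a\ge0$. Suppose that $a\cdot m\ge b$ holds for the traversal vector $m$ of every route system that covers $R$ and has the same access traversals as $(x,y)$. Then*

$$a\cdot(x+y)\ge \frac{b}{2+C\log(2p)}.$$

*The logarithmic order is best possible, even on series-parallel street networks.*

**Proof:** Apply Theorem 4.7 with costs $a$. For the last statement, use Proposition 3.1, with $a$ the indicator vector of the street edges. ■

## 5 Conclusions

We have determined the worst-case strength of the return-to-facility constraints at integer points, when the open facilities and their access traversals are fixed. Constraints on two facilities at a time leave a factor of order $p$. The full family, imposed on all sets containing no open facility, leaves a factor $\Theta(\log p)$. This factor is attained on series-parallel street networks and does not grow with the size of the graph.

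Our constant $C$ is large, and we have not tried to reduce it. Two questions remain open. The first is whether Theorem 4.1 holds for real capacities, since our proof uses that every edge has capacity at least one. The second is whether the fractional packing of Corollary 4.6 can be made integral with congestion $O(\log p)$.

## Appendix A: Routing along tracks and construction of tracks

### Proof of Proposition 4.4

Let $\mathcal A_0$ consist of the one-vertex track $o$, and put $\rho_{-1}=\infty$. Tracks of different families are regarded as different. Write $\operatorname{dist}_F$ for the distance defined by $F$-length.

*Coordinates.* For a path track $A=(a_0,\dots,a_m)$, define

$$\pi_A(v)=\min\Big\{m,\ \min_i\big(i+K\operatorname{dist}(v,a_i)\big)\Big\}.$$

This integer function is $K$-Lipschitz and satisfies $\pi_A(a_i)=i$. For a bought track, fix $a_0\in A$ and put $\pi_A=0$. In both cases, comparison with a nearest vertex of $A$ gives

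$$\operatorname{dist}_F(v,a_{\pi_A(v)})\le(K+1)\operatorname{dist}(v,A). \tag{4}$$

*Random choices.* Fix an integer $\Lambda\ge0$ with $2^\Lambda\ge\operatorname{diam}(V)$. Choose, independently and uniformly, a number $\theta\in[1,2)$, an order of each family, and a shift $\sigma\in\{0,\dots,2^\Lambda-1\}$. *Level* $j\in\{0,\dots,\Lambda\}$ has radius $\lambda_j=\theta2^j$. For every interval $I$ of length at most one,

$$\sum_j2^j\Pr[\lambda_j\in I]\le1. \tag{5}$$

Let $q_j(A,v)$ be the largest integer that is at most $\pi_A(v)$ and congruent to $\sigma$ modulo $2^j$, replaced by zero if it is negative. Then $0\le\pi_A(v)-q_j(A,v)<2^j$. For adjacent $u$ and $v$,

$$\Pr_\sigma[q_j(A,u)\ne q_j(A,v)]\le K2^{-j}. \tag{6}$$

*Leaders.* Given $v$ and $j$, let $k$ be the least index with $\rho_k(v)\le\lambda_j$. If $\lambda_j\le\varepsilon\rho_{k-1}(v)$, the *leader* of $v$ at level $j$ is the first track of $\mathcal A_k$ within distance $\lambda_j$ of $v$. Otherwise $v$ has no leader at that level. At level $\Lambda$ the leader is always $o$.

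We claim that for $-1\le j<\Lambda$, vertex $v$ has a leader at some level $i>j$ with $2^i=O(2^j)$. Put $r=2^{j+1}$, and let $k$ be least with $\rho_k(v)\le r$. If $\varepsilon\rho_{k-1}(v)\ge2r$, then level $j+1$ has a leader. Otherwise $k\ge1$ and $r<\rho_{k-1}(v)<2r/\varepsilon$.

In the latter case, call an index $h$ *sharp* if $\rho_h(v)\le\varepsilon\rho_{h-1}(v)/2$. Index 0 is sharp. By ii), so is one of any three consecutive positive indices. The last sharp $h\le k-1$ therefore satisfies

$$r<\rho_h(v)\le(2/\varepsilon)^2\rho_{k-1}(v)<(2/\varepsilon)^3r.$$

The level $i$ with $\rho_h(v)\le\lambda_i<2\rho_h(v)$ has a leader in $\mathcal A_h$. This proves the claim.

*The walks.* A *run* of $v$ is a maximal interval of levels with the same leader. Take the runs from the top down. For a run with leader $A$, top level $j'$ and bottom level $j$, the walk $W_v$ follows $A$ from its *entry* $a_{q_{j'}(A,v)}$ to its *exit* $a_{q_j(A,v)}$. For a bought track both are $a_0$. Join each exit to the next entry, and the last exit to $v$, by a path of minimum $F$-length. These paths are fixed in advance for all ordered pairs of vertices.

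By (4), an entry or exit at level $j$ is within $F$-distance $O(2^j)$ of $v$. A run with top level $j'$ uses fewer than $2^{j'}$ edges of its track. Summing a geometric series, the part of $W_v$ after an exit at level $j$ has $F$-length $O(2^j)$.

*Divergence of an edge.* Fix $uv\in E$. Call level $j$ *bad* in either of two cases:

1. The leaders of $u$ and $v$ differ, or exactly one of them exists.
2. Both have leader $A$, level $j$ is the top or bottom of a run of $u$ or $v$, and $q_j(A,u)\ne q_j(A,v)$.

Level $\Lambda$ is not bad. Let $j^*$ be the highest bad level, or $-1$ if there is none. Let $i$ be the lowest level above $j^*$ that has a leader, and let $A$ be this common leader. By the claim, $2^i=O(2^{j^*})$.

The two walks coincide up to their entry into $A$. They leave $A$ at levels at most $i$, so their exit indices differ by at most $2^i+K$. After the exits, each walk has $F$-length $O(2^i)$. Thus $\operatorname{div}(u,v)=O(2^{j^*})$, and

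$$\mathbb E\operatorname{div}(u,v)=O\Big(1+\sum_j2^j\Pr[j\text{ is bad}]\Big). \tag{7}$$

Let $n\ge1$ be the least index with $u,v\in Z_n$. Only $\mathcal A_0,\dots,\mathcal A_n$ can supply leaders. For $1\le k\le n$, let $\mathcal C_k$ be the set of tracks of $\mathcal A_k$ that are counted in i) for $u$ or for $v$. Then $|\mathcal C_k|\le2N$.

For nonempty $U\subseteq\{u,v\}$, call $A\in\mathcal C_k$ a *$U$-record* if it precedes every other track of $\mathcal C_k$ that is at least as close to $U$. The $h$-th closest track is a record with probability at most $1/h$. Over all $k$, the expected number of $U$-records is therefore $O(n\log 2N)$. Records depend only on the random orders.

Every leader of $v$ other than $o$ is a $\{v\}$-record. It leads in a single run, because the candidate sets within a family are nested. The same holds for $u$. Since runs do not depend on $\sigma$, inequality (6) shows that case 2 contributes $O(n\log 2N)$ to (7).

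In case 1 there are two possibilities:

- For some $k\le n$, the radius $\lambda_j$ lies between $\rho_k(u)$ and $\rho_k(v)$, or between $\varepsilon\rho_k(u)$ and $\varepsilon\rho_k(v)$.
- Both vertices have leaders in the same family. The earlier of the two, say $A$, is then a $\{u,v\}$-record, and $\lambda_j$ lies between $\operatorname{dist}(u,A)$ and $\operatorname{dist}(v,A)$.

All these intervals have length at most one. By (5), case 1 also contributes $O(n\log 2N)$.

Finally, the sum of $n$ over all edges is at most $\sum_{k<2g}\operatorname{vol}(V\setminus Z_k)$. Some outcome of the random choices therefore gives the stated bound. ■

### Path tracks in a ball

We will use that

$$\operatorname{vol}B(v,s)\ge s\qquad 0<s\le\operatorname{dist}(v,o), \tag{8}$$

which follows by counting vertices on a shortest path to $o$.

**Proposition A.1** *Let $G$ be taut, let $0<3s\le\operatorname{dist}(v,o)$, and put $\mu=\operatorname{vol}B(v,s)$. If $\operatorname{vol}B(v,8s)\le64\mu$, then $B(v,3s)$ contains a family of at most $2\mu/s$ path tracks whose union has volume at least $\mu/160$.*

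**Proof:** If $s<2$, take the vertices of $B(v,s)$ as one-vertex tracks. Assume now that $s\ge2$.

By (3), every set $S$ with $B(v,s)\subseteq S\subseteq B(v,2s)$ has $|\delta(S)|\ge\mu/(40s)$. Menger's theorem gives $M=\lceil\mu/(40s)\rceil$ edge-disjoint paths that start in $B(v,s)$ and stop on first leaving $B(v,2s)$. By (8), $M\le2\mu/s$. Their total length is at most $64\mu\le2560sM$. At least half of them thus have length at most $5120s=Ks/2$.

For each such path $Q$, give weight $1/K$ to its edges and weight one to all other edges. Let $A=(a_0,\dots,a_m)$ be a minimum-weight path between the ends of $Q$. The weight of its subpath from $a_i$ to $a_j$ is at least $|i-j|/K$ and at most $\operatorname{dist}(a_i,a_j)$. So $A$ is a path track.

The weight of $A$ is at most $s/2$, so at most $s/2$ of its edges lie outside $Q$. Its vertices are therefore at distance less than $2s+1+s/2\le3s$ from $v$. Its ends are more than $s$ apart, so it contains at least $s/2$ edges of $Q$. Together the tracks contain at least $Ms/4\ge\mu/160$ distinct edges. ■

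### Proof of Proposition 4.5

*Hubs.* For $j\ge0$, let *band* $j$ be the set of vertices with $2^j\le\rho(v)<2^{j+1}$, and put $\Delta_j=\lceil2^{j-1}\rceil$. For $v$ in band $j$, let $r(v)$ be the largest integer $r\in[0,\Delta_j]$ with $\operatorname{vol}B(v,r)\le Pr$. Call $v$ *heavy* if $r(v)<\Delta_j$.

In each band, scan the heavy vertices by nondecreasing $r$. Keep $v$ as a *hub* if $B(v,r(v)+1)$ is disjoint from the corresponding balls of the hubs already kept in that band. Every heavy $v$ is within distance $2r(v)$ of a hub.

Link two hubs of band $j$ if their distance is at most $2\Delta_j$. Let $\mathcal A$ consist of the vertex sets of the components of these link graphs. Obtain $F$ by taking a minimum spanning forest of each link graph and replacing its links by shortest paths. A vertex that is not heavy has $r(v)>\rho(v)/4$. Hence

$$\rho'(v)/4\le r(v)\le\rho(v)\qquad v\notin Z. \tag{9}$$

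The hubs within distance $\varepsilon\rho(v)$ of $v$ lie in at most two bands, and those in the same band are linked. This proves a).

*The size of $F$.* Fix a band $j$, and let $Y_j$ be the set of vertices at distance less than $\Delta_j$ from it. This set avoids $Z$ and lies in bands $j-1$, $j$ and $j+1$.

Let $k_s$ be the number of components obtained by joining the hubs of band $j$ that are at distance at most $s$. A minimum spanning forest has at most $k_s$ links longer than $s$. Its length is therefore at most

$$\sum_{s=0}^{2\Delta_j-1}k_s\le2\sum_{i=0}^{\Delta_j-1}k_{2i}.$$

For $0\le i<\Delta_j$, consider a component $Q$ at threshold $2i$. There are two cases.

- *Some $t\in Q$ has $r(t)>i$.* The balls $B(t,r(t)+1)$ of the hubs are disjoint, lie in $Y_j$, and have volume greater than $Pr(t)$. Over all $i$, the number of such components is at most $\sum_tr(t)\le\operatorname{vol}(Y_j)/P$.

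- *All $t\in Q$ have $r(t)\le i$.* Put $S_Q=\bigcup_{t\in Q}B(t,i+1)$. Each of these balls has volume greater than $P(i+1)$. Let $Q_0$ be a maximal subset of $Q$ with pairwise distances greater than $2i$. It is connected at threshold $6i$, and every vertex of $S_Q$ is within distance $3i$ of it. Thus $\operatorname{diam}(S_Q)\le6i|Q_0|$, whereas $\operatorname{vol}(S_Q)\ge P(i+1)|Q_0|$. By (3), $|\delta(S_Q)|\ge P/48$.

  For fixed $i$, the sets $S_Q$ are disjoint subsets of $Y_j$. The inner end of each of their cut edges is at distance exactly $i$ from the set of hubs of the band. Hence the cut sizes, summed over all $i$ and $Q$, total at most $\operatorname{vol}(Y_j)$. There are at most $48\operatorname{vol}(Y_j)/P$ such components.

Band $j$ thus costs at most $98\operatorname{vol}(Y_j)/P$. Each vertex lies in at most three sets $Y_j$, which gives the bound on $|F|$.

*Path tracks.* Put $\eta=\varepsilon^2/8$, so that $P\ge8/\eta^2$. For $v\notin Z'$ we have $r(v)>0$ by (9). Let $s(v)$ be the first of the numbers $s=\eta r(v)8^{-i}$, $i=1,2,\dots$, for which

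$$\operatorname{vol}B(v,8s)\le64\operatorname{vol}B(v,s).$$

If the first $k$ candidates fail, then (8) gives $\eta r(v)8^{-k}\le64^{-k}Pr(v)$, that is, $8^k\le P/\eta$. So $s(v)$ exists, and

$$r(v)/P^2\le s(v)\le\eta r(v)/8. \tag{10}$$

Scan $V\setminus Z'$ by nonincreasing $s$. Keep $v$ as a *center* if $B(v,4s(v))$ is disjoint from the corresponding balls of the earlier centers. The balls $B(t,8s(t))$ of the centers cover $V\setminus Z'$.

For each center $t$, put into $\mathcal B$ the one-vertex track $t$ and the tracks given by Proposition A.1 for $t$ and $s(t)$. These tracks lie in $B(t,3s(t))$, which avoids $Z$. By (10), there are at most $1+2P^3\le3P^3$ of them.

*Properties c) and d).* Each $v\notin Z'$ has a center $t$ with

$$\operatorname{dist}(v,t)<\eta\rho(t)\le\eta\big(\rho(v)+\operatorname{dist}(v,t)\big).$$

Hence $\rho''(v)\le2\eta\rho(v)$, which is c). Tracks of different centers are disjoint, so

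$$\operatorname{vol}(V\setminus Z')\le64\sum_t\operatorname{vol}B(t,s(t))\le10240\operatorname{vol}(Z''\setminus Z).$$

Adding $\operatorname{vol}(Z'\setminus Z)$ gives $\operatorname{vol}(V\setminus Z)\le10241\operatorname{vol}(Z''\setminus Z)$, which is d).

*Property b).* Fix $v\notin Z'$ and put $\lambda=\varepsilon\rho'(v)$. Call a center $t$ *relevant* if one of its tracks is within distance $\lambda$ of $v$. In that case $\operatorname{dist}(v,t)<\lambda+3s(t)$.

If a relevant $t$ has $s(t)\ge2\lambda$, then $B(t,4s(t))$ contains every vertex within distance $\lambda$ of $v$. So $t$ is the only relevant center.

Otherwise, every relevant $t$ has $s(t)<2\lambda$ and $\operatorname{dist}(v,t)<7\lambda$. Then $\rho'(t)\ge93\lambda$, and (9) gives $r(t)\ge22\lambda$. Fix one relevant center $t_0$. The disjoint balls $B(t,4s(t))$ of all relevant centers lie in $B(t_0,22\lambda)\subseteq B(t_0,r(t_0))$. By (10), the volume of this last ball is at most $Pr(t_0)\le2P^3\lambda$. By (8) and (10), each of the disjoint balls has volume at least $22\lambda/P^2$. There are thus at most $P^5/11$ relevant centers.

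In both cases, at most $P^8$ tracks of $\mathcal B$ are within distance $\lambda$ of $v$. ■
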